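# Tight Limits of Rank-Distance Supervision for Semi-Supervised Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-supervised regression methods CLSS and GCLSS rank the unlabeled samples of a mini-batch by seriation. They then train features and predictions to follow the distances between the ranks. Existing analysis asks whether the ranking is correct. We determine how well the resulting targets can be fitted by *any* encoder and *any* ranking algorithm, for i.i.d. batches and the squared loss on normalized ranks. If the encoder processes samples separately, the least expected loss on $n$ samples tends to exactly $1/6$. If $k$ extra samples may be drawn and discarded, and the encoder may use $b$ bits of information about the batch, the least loss has order $1/(1+b+k^2/n)+1/n$. The targets also bias the regression. For noiseless continuous labels of finite variance and fixed loss weights, we find the exact large-batch error of minimizing regression risk plus these losses. For Gaussian labels, $R^2$ tends to $3/\pi$ without selection. With optimal selection of a fixed fraction of the batch, the error vanishes exactly when that fraction is at most $\sqrt{2/(\pi e)}\approx0.484$.

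## I. Introduction

Continuous annotations, such as ages or clinical scores, are expensive, while unlabeled inputs are often plentiful. Contrastive regression arranges features according to label distances [3], [4]. To use unlabeled data, it therefore needs a substitute for those distances.

CLSS [2] obtains one from spectral seriation. It orders an unlabeled mini-batch and uses the rank difference $|R_i-R_j|$ in place of $|y_i-y_j|$. GCLSS, by Wang, Dai, Bai and Li [1], refines this in two ways. Labeled samples help to compute the ranking, and a selection module discards part of the batch. The theory in both papers concerns the recovery and stability of the ranking.

This leaves open how far better rankings and better selection can take the method. Ranks are equally spaced in every batch, whereas independent samples are not. It is not obvious that this mismatch is unavoidable. The encoder may use any geometry in any dimension, and the ranking is chosen after the batch is seen, so it could adapt to the sampling fluctuations.

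We show that it cannot, and we measure what selection adds. For i.i.d. batches and the squared rank loss, our contributions are:

- **A sharp floor.** Over all per-sample encoders and all ranking rules, the least expected loss tends to $1/6$. This holds even if the rule knows every label and discards $o(\sqrt n)$ samples (Theorem III.1).
- **The value of selection.** We find the floor up to absolute constants for every batch size $n\ge3$, number $k$ of discards, and number $b$ of bits of batch dependence. Discarding $k$ samples is worth about $k^2/n$ bits (Theorem III.4).
- **The cost in accuracy.** For noiseless continuous labels of finite variance, we compute the large-batch error of the population minimizer of regression risk plus the ranking losses. With optimal selection of a fixed fraction, it vanishes exactly when the label law contains a uniform component of at least that mass (Theorem III.6 and Corollary III.7).

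## II. Related works

### A. Contrastive learning for regression

RankSim [3] matches the row rankings of feature similarities to those of label distances. Rank-N-Contrast [4] shows that nearly minimizing a supervised contrastive loss orders the features. In both, the true labels are compatible with the targets. The closest works, CLSS and GCLSS [1], [2], replace label distances by rank distances. We know of no earlier bound on the least attainable value of their losses.

Preferences for uniformity are known for other self-supervised objectives [5], [6]. Our bias theorem is an exact statement of this kind for rank-distance targets.

### B. Seriation and ordinal embedding

Spectral seriation is due to Atkins, Boman and Hendrickson [7], and its consistency under noise is studied in [8]. Ordinal embedding recovers points from distance comparisons [9], [10]. Lemma III.5 is a version of its classical uniqueness principle; see [9] for the history. These works recover one fixed structure. Here the targets are rebuilt for every batch, and one encoder must fit them all.

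### C. Sample selection

Deleting points can make a uniform sample more evenly spaced [11]. Bilyk and Steinerberger [12] obtain discrepancy $O((\log n)/k)$ from $k$ deletions. Our selection upper bound is a mean-square analogue of their result. The $1/b$ upper bound parallels the rate–distortion law of Brownian motion [13]. Our main contribution is the matching lower bounds, which assume neither a one-dimensional geometry nor a fixed ordering.

## III. Methodology

We first define the loss and its floor. We then treat arbitrary rankings, add sample selection, and analyze the bias. Complete proofs are in the appendix.

### A. Preliminary knowledge

Let $x_1,\dots,x_B$ be i.i.d. with law $\mu$, where $B=n+k$. A *similarity* is a measurable real function $s(x,x')$, not necessarily symmetric. A *rule* keeps a set $\mathcal K$ of $n$ indices and gives them distinct ranks $R_j\in\{1,\dots,n\}$. It may be random and may use any information, including a labeled batch, several forward passes, or the hidden labels.

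For $i,j\in\mathcal K$, define:

- $P_{ij}$, the position of $j$ when $\mathcal K$ is sorted by decreasing $s(x_i,x_j)$;
- $T_{ij}$, the position of $j$ when $\mathcal K$ is sorted by increasing $|R_i-R_j|$.

Ties are broken uniformly and independently after the rule has acted. The loss is

$$
\mathcal L=\sum_{i\in\mathcal K}\frac1n\sum_{j\in\mathcal K}\Big(\frac{P_{ij}}n-\frac{T_{ij}}n\Big)^2\in[0,n]. \tag{1}
$$

The losses in [1] are written with a generic function comparing two rank vectors. We take the mean squared error of normalized ranks, following [3]. Then (1) is the contrastive loss $\mathcal L_{UC}$ when $s$ is a cosine similarity of features. It is the prediction loss $\mathcal L_{UR}$ when $s=-|\hat y(x)-\hat y(x')|$.

Per-sample augmentation and dropout can be included in $x$. To allow dependence on the batch, we let the rule also choose $s$ from a list of at most $2^b$ similarities fixed in advance. The *floor* is

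$$
\mathcal L^*(n,k,b)=\inf \mathbb E\mathcal L,
$$

taken over all input spaces, laws, lists and rules. All of these may depend on $n$.

Our upper bounds on $\mathcal L^*$ use $s=-|z-z'|$ for a bounded scalar feature $z$. For small $\epsilon$, the unit vectors $(\cos\epsilon z,\sin\epsilon z)$ give the same $P$. The bounds are therefore attained for both $\mathcal L_{UC}$ and $\mathcal L_{UR}$.

Write $a_j=R_j/n$. For $u\in[0,1]$ and $v\in\mathbb R$, put

$$
\tau(u,v)=|u-v|+\min\{|u-v|,\,u,\,1-u\}.
$$

This function is 2-Lipschitz in each variable, and it increases in $|u-v|$ with slope at least one. Counting the ranks within distance $|R_i-R_j|$ of $R_i$ gives

$$
|T_{ij}-n\tau(a_i,a_j)|\le1. \tag{2}
$$

### B. The floor for arbitrary rankings

**Theorem III.1.** *If $k=o(\sqrt n)$, then $\mathcal L^*(n,k,0)\to1/6$. The limit is attained by a uniformly distributed scalar feature, ranked by sorting.*

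For a uniform feature, $P_{ij}-T_{ij}$ is essentially the difference between the sample counts in two mirror-image intervals. For the lower bound, we extract a scalar coordinate from two rows of an arbitrary similarity. We then show that no ranking can cancel these count fluctuations, because it must use each rank exactly once. The proof is in Appendix A.

### C. Sample selection and batch-dependent features

We need two lemmas. The first turns even spacing into small loss. The second shows that small loss is exponentially unlikely unless enough samples are discarded.

**Lemma III.2.** *Let $s=-|z-z'|$, and let $d_j=\alpha z_j+\beta-R_j$ for some $\alpha>0$ and $\beta\in\mathbb R$. For an absolute constant $C$,*

$$
\mathcal L\le\frac Cn\Big(1+\frac1n\sum_{j\in\mathcal K}d_j^2\Big).
$$

For lower bounds, we attach an independent uniform key to each sample and use it to break ties in all rows of $P$. This preserves the law of each row, and hence $\mathbb E\mathcal L$.

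**Lemma III.3.** *There are absolute constants $c_0,C_0>0$ with the following property. Fix $\mu$, $s$ and an integer $M$ with $C_0(1+k^2/n)\le M\le c_0n$. With probability at least $1-C_0e^{-c_0M}$, every choice of $\mathcal K$, $R$ and tie-breaking in $T$ has $\mathcal L>c_0/M$.*

**Theorem III.4.** *For all integers $n\ge3$ and $k,b\ge0$, up to absolute constant factors,*

$$
\mathcal L^*(n,k,b)\asymp\frac1{1+b+k^2/n}+\frac1n .
$$

In particular, a per-sample encoder can reach vanishing expected loss exactly when $k/\sqrt n\to\infty$. The term $1/n$ comes from ties in the targets. The proofs are in Appendix B.

### D. Bias analysis

Let the label $y=y(x)$ be a function of the input. Assume that its law $\nu$ has finite variance and a continuous distribution function $F$. Predictors $\hat y(x)$ are arbitrary measurable functions of one sample. For $\theta\in(0,1]$, define

$$
\Delta_\theta=\inf\{W_2^2(\nu,\nu'):\ \nu'\ge\theta\,\mathrm{Unif}(I)\text{ for some bounded interval }I\}.
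$$

Here $W_2$ is the Wasserstein distance between probability laws, the inequality is between measures, and $I$ may be a single point.

**Lemma III.5.** *Let $(U,Z)$ be a pair of real random variables with $U$ uniform on $[0,1]$. Suppose that three independent copies satisfy*

$$
\Pr\big(|U_1-U_2|<|U_1-U_3|,\ \ |Z_1-Z_2|>|Z_1-Z_3|\big)=0 .
$$

*Then $Z$ is almost surely an affine function of $U$.*

**Theorem III.6.** *Let $n\to\infty$ with $n/B\to\theta\in(0,1]$.*

*(a) Any predictors and rules with $\mathbb E\mathcal L_{UR}=o(n)$ satisfy $\liminf\mathbb E(\hat y-y)^2\ge\Delta_\theta$.*

*(b) Suppose that $k=0$ or $\theta<1$. Fix $\lambda_{UC}\ge0$ and $\lambda_{UR}>0$. If per-sample encoders, predictors and rules jointly minimize*

$$
J=\mathbb E(\hat y-y)^2+\lambda_{UC}\mathbb E\mathcal L_{UC}+\lambda_{UR}\mathbb E\mathcal L_{UR}
$$

*up to $o(1)$, then $\mathbb E(\hat y-y)^2\to\Delta_\theta$.*

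Let $\theta^*$ be the supremum of those $\theta\ge0$ for which $\nu\ge\theta\,\mathrm{Unif}(I)$ for some $I$. If $\nu$ has a density, this is the area of the largest rectangle under it.

**Corollary III.7.** *In part (b), the error tends to zero if and only if $\theta\le\theta^*$. For $k=0$, the coefficient of determination tends to $12\,\mathrm{Cov}(y,F(y))^2/\mathrm{Var}(y)$.*

If we count violated comparisons instead of using (1), the preference for uniform predictions is already exact at batch size four.

**Proposition III.8.** *Let $n\ge4$ and $k=0$, let $R$ be the true label order, and let $s=-|\hat y-\hat y'|$. Consider the expected number of triples of distinct indices with $|R_i-R_j|<|R_i-R_l|$ and $P_{ij}>P_{il}$. Its minimizers are exactly the predictors with $\hat y=\alpha F(y)+\beta$ almost surely, where $\alpha\ne0$.*

The proofs are in Appendix C.

## IV. Results for specific label distributions

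The table evaluates Corollary III.7. Its entries are exact limits, not experimental measurements. The $R^2$ column is the classical squared correlation between a variable and its rank [16].

| Label law | $\mathrm{Var}(y)$ | $\mathrm{Cov}(y,F(y))$ | Limiting $R^2$ for $k=0$ | $\theta^*$ |
|---|---|---|---|---|
| Uniform on $[0,1]$ | $1/12$ | $1/12$ | $1$ | $1$ |
| Standard Gaussian | $1$ | $1/(2\sqrt\pi)$ | $3/\pi$ | $\sqrt{2/(\pi e)}$ |
| Standard Laplace | $2$ | $3/8$ | $27/32$ | $1/e$ |
| Standard exponential | $1$ | $1/4$ | $3/4$ | $1/e$ |

The largest rectangle has base $[-1,1]$ for the Gaussian and Laplace laws, and base $[0,1]$ for the other two.

GCLSS keeps six of eight samples in its brain-age experiments. If the batch grows at this ratio, no ranking or selection rule can combine vanishing error with $\mathbb E\mathcal L_{UR}=o(n)$ for any of the last three laws.

## V. Discussion and conclusion

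Better seriation cannot push the loss (1) of a per-sample encoder below $1/6-o(1)$. Selection lowers the floor to order $n/k^2$ for $\sqrt n\le k\le n$. Removing the bias for nonuniform labels requires discarding a constant fraction of the batch. Both obstructions come from comparing samples on opposite sides of an anchor. Under a correct ranking, the true labels satisfy every same-side comparison.

The results have limits. Theorems III.1 and III.6 are asymptotic and do not predict accuracy at batch size eight. The objective $J$ is a population objective and omits the supervised contrastive term of [1]. Training-mode batch normalization is covered only through $b$, which can be large. The decline in accuracy with larger unlabeled batches reported in [1] agrees in direction with Theorem III.6, but we have not shown that this bias causes it. The leading constant in Theorem III.4 remains open outside the range of Theorem III.1.

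## Appendix A. Proof of Theorem III.1

Regard the key as part of the sample. Write $x''\preceq_x x'$ if $x''$ comes no later than $x'$ when sorting by decreasing $s(x,\cdot)$ and then by key. Put

$$
\rho(x,x')=\mu\{x'':x''\preceq_x x'\},\qquad \rho_{ij}=\rho(x_i,x_j),\qquad N_{ij}=\#\{l\le B:x_l\preceq_{x_i}x_j\}.
$$

Given $x_i$, the variables $\rho_{ij}$ with $j\ne i$ are i.i.d. uniform. For kept $i,j$ we have $|P_{ij}-N_{ij}|\le k$.

Let $\Omega=\{(u,v)\in(0,1)^2:u\ne v,\ 0<2u-v<1\}$. On this set $\tau=2|u-v|$. For $(u,v)\in\Omega$, define $\chi(u,v,t)$ to be $1$ for $t$ between $2u-v$ and $u$, to be $-1$ for $t$ between $u$ and $v$, and to be $0$ otherwise. Then $\int\chi\,dt=0$ and

$$
\|\chi\|_2^2=\iint_\Omega2|u-v|\,du\,dv=\int_0^12\min(u,1-u)^2\,du=\frac16. \tag{3}
$$

### Upper bound

Keep the first $n$ samples, with uniform features $u_j$, and sort them. Condition on $(u_1,u_2)=(u,v)$.

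If $(u,v)\in\Omega$, then by (2), except with exponentially small probability,

$$
P_{12}-T_{12}=\sum_{l=3}^n\chi(u,v,u_l)+O(1).
$$

If $2u-v\notin[0,1]$, then $P_{12}-T_{12}=O(1)$ except with exponentially small probability.

For all $(u,v)$, both entries are within $O(\sqrt n)$ of $n\tau(u,v)$ in conditional $L^2$, uniformly. Dominated convergence gives $\mathbb E(P_{12}-T_{12})^2/n\to1/6$. The diagonal errors are zero, so $\mathbb E\mathcal L\to1/6$.

### Lower bound

Take any sequence of laws, similarities and rules with $\mathbb E\mathcal L\le1$. After a random relabeling, we may assume that the indices are exchangeable. Let $\mathbf 1_{ij}$ indicate that $i$ and $j$ are both kept, and put

$$
Y=\mathbf 1_{12}(P_{12}-T_{12})/\sqrt n .
$$

Since $\mathbb E\mathcal L\ge B(B-1)n^{-2}\,\mathbb EY^2$, it suffices to prove $\liminf\mathbb EY^2\ge1/6$. The bound $\mathbb EY^2=O(1)$, the binomial variance of $N_{ij}$, and (2) give

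$$
\big\|\mathbf 1_{ij}\big(\rho_{ij}-\tau(a_i,a_j)\big)\big\|_2=O(n^{-1/2})\qquad(i\ne j). \tag{4}
$$

We repeatedly use the following consequence of Hölder's inequality.

(∗) If $W_n\to0$ in probability, $\|W_n\|_2=O(1)$ and $\|H_n\|_4=O(1)$, then $\mathbb E[W_nH_n]\to0$.

**Step 1: two pivots.** Call a pair $(p,q)$ *opposite* if $\rho_{pq},\rho_{qp}>0.8$. This depends only on $x_p$ and $x_q$.

A fixed pair is kept with $a_p\le0.1$ and $a_q\ge0.9$ with probability tending to $0.01$. In that case $\tau(a_p,a_q)$ and $\tau(a_q,a_p)$ are at least $0.9$. By (4), a fixed pair is therefore opposite with probability at least $0.009$ for large $n$.

Fix $r$, and split the last $2r$ indices, called *pivots*, into $r$ pairs. Some pair is opposite with probability at least $1-0.991^r$. From now on we condition on this event, and let $(p,q)$ be the first opposite pair. It suffices to prove the bound under this conditioning, since we may then let $r\to\infty$.

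Constants may now depend on $r$. The non-pivot samples remain i.i.d. and independent of the pivots, and their indices remain exchangeable. Bound (4) still holds, also for the random indices $p,q$.

For $u<v$ in $[0,1]$ we have $\tau(u,v)\le v$ and $\tau(v,u)\le1-u$. So by (4), with probability tending to one, $p$ and $q$ are kept, one of $a_p,a_q$ is below $0.24$, and the other is above $0.76$. Reverse the ranking when $a_p>a_q$, which preserves $T$, (2) and (4). The event

$$
\mathcal G=\{p,q\in\mathcal K,\ a_p\le1/4,\ a_q\ge3/4\}
$$

then has probability tending to one.

**Step 2: a coordinate.** On $\mathcal G$, every $v\in[0,1]$ satisfies

$$
v=\max\{\tau(a_p,v),\tfrac12\}-\max\{\tau(a_q,v),\tfrac12\}+\tfrac12 ,
$$

because the two maxima equal $\max(v,\frac12)$ and $\max(1-v,\frac12)$. Define

$$
g(x)=\max\{\rho(x_p,x),\tfrac12\}-\max\{\rho(x_q,x),\tfrac12\}+\tfrac12 .
$$

By (4), with each pivot contributing at most one,

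$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{j\in\mathcal K}(a_j-g(x_j))^2\Big]=O(1).
$$

Order the input space by $g$ and then by key. Let $u_j$ be the $\mu$-measure of the points preceding $x_j$. Given the pivots, the non-pivot $u_j$ are i.i.d. uniform.

Let $a_j^0$ be the rank of $j$ within $\mathcal K$ in this order, divided by $n$. By the rearrangement inequality, the vector $a^0$ is at least as close as $a$ to $(g(x_j))_{j\in\mathcal K}$ in Euclidean norm. Binomial variance and $k=o(\sqrt n)$ give $\mathbb E\sum_{\mathcal K}(a_j^0-u_j)^2=O(1)$.

Set $\xi_j=\sqrt n\,(a_j-u_j)$ when $\mathcal G$ holds and $j$ is kept, and $\xi_j=0$ otherwise. The triangle inequality yields

$$
\mathbb E\sum_j\xi_j^2=O(n),\qquad\|\xi_1\|_2=O(1). \tag{5}
$$

**Step 3: each rank is used once.** For smooth $f$ on $[0,1]$ with $\int f=0$, let $\mathbb G(f)=n^{-1/2}\sum_l f(u_l)$, summed over non-pivots. This is bounded in $L^4$.

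Let $A$ be smooth with $\int A=0$. Since $R$ is a bijection, $\sum_{\mathcal K}A(a_j)=\sum_{j=1}^nA(j/n)=O(1)$. Also $\sum_{\mathcal K}A(u_j)=\sqrt n\,\mathbb G(A)+O(k+1)$. On $\mathcal G$, Taylor's formula gives

$$
\frac1n\sum_jA'(u_j)\xi_j=-\mathbb G(A)+O\Big(\frac{k+1}{\sqrt n}+n^{-3/2}\sum_j\xi_j^2\Big).
$$

By (5), the error tends to zero in probability and the left side is bounded in $L^2$. The pivots contribute $O(n^{-1/2})$ to the left side.

Let $\gamma$ be smooth with $\int\gamma=0$, and put $\Gamma(u)=\int_0^u\gamma$. Multiply by $\mathbb G(\gamma)$ and apply (∗) and exchangeability:

$$
\mathbb E[\xi_1A'(u_1)\mathbb G(\gamma)]\to-\int A\gamma=\int A'\,\Gamma .
$$

Now let $\phi(u,v)$ be smooth. In $\mathbb E[\xi_1\phi(u_1,u_2)\mathbb G(\gamma)]$, exchangeability lets us average the index $2$ over all non-pivots other than $1$. By the law of large numbers and (∗), we may replace this average by $\int\phi(u_1,v)\,dv$. Taking this function as $A'$ gives

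$$
\mathbb E[\xi_1\phi(u_1,u_2)\mathbb G(\gamma)]\to\iint\phi(u,v)\Gamma(u)\,du\,dv. \tag{6}
$$

The same holds with $\xi_2$ and $\Gamma(v)$.

**Step 4: testing the error.** Take $\phi$ smooth with compact support in $\Omega$. Put

$$
H=\phi(u_1,u_2)\mathbb G(\gamma),\qquad V=\frac{N_{12}-n\rho_{12}}{\sqrt n},\qquad Q=\sqrt n\big(\rho_{12}-\tau(u_1,u_2)\big).
$$

Let $Q'=\mathbf 1_{\mathcal G}\mathbf 1_{12}Q$, which is bounded in $L^2$ by (4) and (5). Let $\sigma(u,v)=\mathrm{sign}(v-u)$. Near the support of $\phi$ we have $\tau=2\sigma\cdot(v-u)$, with $\sigma$ locally constant. Hence

$$
\phi(u_1,u_2)\big[Y-V-Q'+2\sigma(u_1,u_2)(\xi_2-\xi_1)\big]\to0
$$

in probability. This expression is bounded in $L^2$, so by (∗) we can compute $\mathbb E[YH]$ term by term.

*The term $Q'$.* The variable $Q$ depends only on $x_1$, $x_2$ and the pivots. Given these, $H$ has mean $O(n^{-1/2})$. Thus $\mathbb E[Q\mathbf 1_{|Q|\le L}H]\to0$ for fixed $L$, and by (∗) the same holds for $Q'$. The remainder is at most

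$$
\|Q'\|_2\,\|H\|_4\Pr(|Q'|>L)^{1/4}=O(L^{-1/2}).
$$

Hence $\mathbb E[Q'H]\to0$.

*The term $V$.* Conditional independence gives

$$
\mathbb E[VH]=\mathbb E\big[\phi(u_1,u_2)\,\gamma(u_3)\,\mathbf 1\{\rho_{13}\le\rho_{12}\}\big]+o(1).
$$

By (4) and (5), $\rho_{1j}-\tau(u_1,u_j)\to0$ in probability for $j=2,3$. So the indicator equals $\mathbf 1\{|u_3-u_1|\le|u_2-u_1|\}$ with probability tending to one. The limit is $\iint\phi\sigma\,[\Gamma(v)-\Gamma(2u-v)]$.

*The terms $\xi_1,\xi_2$.* Apply (6) to the smooth function $\sigma\phi$. Adding the three contributions gives

$$
\mathbb E[YH]\to\iint\phi\sigma\,[2\Gamma(u)-\Gamma(v)-\Gamma(2u-v)]=\langle\phi\otimes\gamma,\chi\rangle .
$$

We finish by projecting onto linear statistics, as in Hájek's method [14]. For a finite sum $\psi=\sum_m\phi_m\otimes\gamma_m$, let $H_\psi$ be the corresponding sum of test variables. Then $\mathbb E[YH_\psi]\to\langle\psi,\chi\rangle$ and $\mathbb EH_\psi^2\to\|\psi\|_2^2$. Since $Y^2\ge2YH_\psi-H_\psi^2$,

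$$
\liminf\mathbb EY^2\ge2\langle\psi,\chi\rangle-\|\psi\|_2^2 .
$$

Because $\int\chi\,dt=0$, such sums approximate $\chi$ in $L^2(\Omega\times[0,1])$. Equation (3) completes the proof. ∎

## Appendix B. Proofs for Section III-C

### Proof of Lemma III.2

Fix $i$ and put $w_j=n\tau\big(a_i,\ a_j+(d_j-d_i)/n\big)$. The second argument equals $a_i+\alpha(z_j-z_i)/n$. So $w_j$ is a strictly increasing function of $|z_j-z_i|$, and the row $P_i$ is a rank vector of $w$.

By the rearrangement inequality, $\|P_i-w\|\le\|T_i-w\|$. Therefore $\|P_i-T_i\|\le2\|T_i-w\|$. By (2), $|T_{ij}-w_j|\le1+2|d_j-d_i|$. Squaring and summing proves the lemma. ∎

### Proof of Lemma III.3

We choose a small absolute $\eta\in(0,1]$, then $C_0$ large, then $c_0$ small. The hypothesis then makes $n$ and $n/M$ as large as needed, and gives $k\le n/1000$.

**Step 1: fluctuations in two rows.** Fix distinct $i,p$ and condition on $x_i,x_p$. Give every other sample $j$ the *position* $\rho_{ij}$. Give it the *sign* $+1$ if $\rho_{pj}>1/2$, and $-1$ otherwise.

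Cut $[0.4,0.6]$ into $M$ equal blocks, and each block into three equal cells. A cell contains on average

$$
w=\frac{B-2}{15M}\ge\frac n{16M}
$$

samples. The *height* of a sample is the sum of the signs in its block up to its position. Call a block *steep* if each outer cell has at least $w/2$ samples and the median heights of these two cells differ by at least $\eta\sqrt w$.

First suppose that the number of other samples is Poisson with mean $B-2$, so that the cells are independent. The sign sum in a middle cell is a difference of independent Poisson variables whose means add to $w$. Each of its values therefore has probability $O(w^{-1/2})$.

The difference of the medians is this sum plus a function of the outer cells. For small $\eta$ and large $w$, each block is thus steep with probability at least $3/4$, independently. By Hoeffding's inequality, fewer than $M/2$ blocks are steep with probability at most $e^{-M/8}$.

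This event depends only on the samples with position in $[0.4,0.6]$. For $m=B-2$, Stirling's formula gives, uniformly in $j$,

$$
\frac{\Pr(\mathrm{Bin}(m,0.2)=j)}{\Pr(\mathrm{Poi}(0.2m)=j)}=\frac{\Pr(\mathrm{Poi}(0.8m)=m-j)}{\Pr(\mathrm{Poi}(m)=m)}=O(1).
$$

So the same probability bound holds for the actual batch, up to a constant factor.

Call $(i,p)$ *regular* if at least $M/2$ blocks are steep and $|N_{lj}/B-\rho_{lj}|\le0.001$ for $l\in\{i,p\}$ and all $j$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the second condition fails with probability $O(e^{-cn})$. Hence a pair is irregular with probability at most $Ce^{-cM}$, for absolute $c,C$. Regularity does not depend on $\mathcal K$ or $R$.

**Step 2: small loss forces balance.** Suppose that some choice has $\mathcal L\le c_0/M$. Let $e_l=\sum_j(P_{lj}-T_{lj})^2$. All but $n/100$ kept rows are *good*, meaning $e_l\le100c_0n^2/M$. So there are at least $10^{-4}n^2$ pairs of good rows $(i,p)$ with $|a_i-\frac12|\le0.02$ and $a_p\le0.02$. We show that each of these pairs is irregular.

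Suppose that one is regular. Every entry of a good row has error at most $10\sqrt{c_0}\,n$. So for $l\in\{i,p\}$ and kept $j$, the numbers $P_{lj}/n$, $\rho_{lj}$ and $\tau(a_l,a_j)$ are within $0.01$ of each other.

A kept sample $j$ in a block then has $|a_j-a_i|\ge0.195$ and $|\rho_{pj}-a_j|\le0.05$. Its sign therefore equals $\mathrm{sign}(R_j-R_i)$. Also $\rho_{ii}\le0.01$ and $\rho_{ip}\ge0.9$, so $i$ and $p$ lie outside the blocks.

For integers $1\le t\le0.9n$, put

$$
W(t)=\sum_{j\in\mathcal K:\,P_{ij}\le t}\mathrm{sign}(R_j-R_i),\qquad m_t=\#\{j:P_{ij}\le t<T_{ij}\}.
$$

In this range, the target row lists the anchor and then pairs of opposite sign. The analogous sum with $T$ in place of $P$ thus has absolute value at most one. Hence $|W(t)|\le1+2m_t$.

The indices counted by $m_t$ have distinct $P$-values and distinct $T$-values. Their displacements $T_{ij}-P_{ij}$ therefore add to at least $m_t^2$. Each index $j$ is counted for at most $|T_{ij}-P_{ij}|$ values of $t$, so $\sum_tm_t^2\le e_i$. Thus

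$$
\sum_tW(t)^2\le2n+8e_i\le802\,c_0n^2/M. \tag{7}
$$

**Step 3: the discards cannot restore balance.** The number of blocks with more than $\eta\sqrt w/2$ discarded samples is at most

$$
\frac{2k}{\eta\sqrt w}\le\frac{8M}{\eta\sqrt{C_0}}\le\frac M4 .
$$

At least $M/4$ steep blocks remain. Each contains at least $w/4$ disjoint pairs $(j,j')$, one sample from each outer cell, whose heights differ by at least $\eta\sqrt w$. Both samples are kept in at least $w/8$ of these pairs, and then $|W(P_{ij})-W(P_{ij'})|\ge\eta\sqrt w/2$. Consequently

$$
\sum_tW(t)^2\ge\frac M4\cdot\frac w8\cdot\frac{\eta^2w}8\ge\frac{\eta^2n^2}{2^{16}M}.
$$

This contradicts (7) for small $c_0$.

Small loss therefore requires $10^{-4}n^2$ irregular pairs. Their expected number is at most $B^2Ce^{-cM}$, and Markov's inequality proves the lemma. ∎

### Proof of Theorem III.4

**Lower bound.** The target has $2\lfloor(n-1)^2/4\rfloor$ tied entries. Each has variance $1/4$ given $P$ and $R$. Hence $\mathbb E\mathcal L\ge c/n$.

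Let $M=\lceil C_1(1+b+k^2/n)\rceil$ for a large absolute $C_1$. If $M>c_0n$, the bound $c/n$ suffices. Otherwise, apply Lemma III.3 and a union bound over the list. This gives $\mathcal L>c_0/M$ with probability at least $1-2^bC_0e^{-c_0M}\ge1/2$.

**Upper bound.** We give schemes with expected loss $O(1)$, $O(n/k^2)$ and $O(1/b)$. Extra samples and bits can be ignored, so we may assume $k,b\le n$. All three schemes use inputs $u_j$ uniform on $[0,1]$.

*Baseline.* Sort the first $n$ inputs. Since $\mathbb E(nu_j-R_j)^4=O(n^2)$, Lemma III.2 gives $\mathbb E\mathcal L^2=O(1)$. Falling back on this scheme on an event of probability $\delta$ therefore costs $O(\sqrt\delta)$.

*Discards.* Let $k\ge\sqrt n$ and $\epsilon=k/(2n)\le1/2$. Multiply the inputs by an independent $\mathrm{Gamma}(B+1)$ variable. They become the first $B$ points of a unit-rate Poisson process, which we extend using auxiliary randomness.

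Put $z_0=0$, and let $z_i$ be the first point after $\max\{z_{i-1},(1+\epsilon)i\}$. The overshoots $X_i$ are i.i.d. exponential with mean one, and

$$
D_i:=z_i-(1+\epsilon)i=1+\epsilon+\max_{1\le j\le i}\sum_{l=j}^i(X_l-1-\epsilon).
$$

We use Kingman's martingale argument [15]. Since $\mathbb Ee^{\epsilon(X_l-1-\epsilon)}=e^{-\epsilon-\epsilon^2}/(1-\epsilon)\le1$, the maximal inequality gives $\Pr(D_i>2+t)\le e^{-\epsilon t}$. Thus $\mathbb ED_i^2=O(n^2/k^2)$.

If $z_1,\dots,z_n$ all belong to the batch, keep them in this order. Otherwise use the baseline. Failure requires $D_n>k/4$ or more than $B$ points in $[0,n+3k/4]$, so it has probability $O(e^{-ck^2/n})$. Lemma III.2 now gives $\mathbb E\mathcal L=O(n/k^2)$.

*Bits.* Let $b\ge5$ and $M=\lfloor b/5\rfloor$. Sort the first $n$ inputs, and put $G(t)=\#\{j\le n:u_j\le t\}-nt$, so that $R_j=nu_j+G(u_j)$. For $0\le l\le M$, let $q_l$ be an integer nearest to $\sqrt{M/n}\,G(l/M)$.

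The sum $\sum_l|G(l/M)-G((l-1)/M)|$ has mean at most $\sqrt{nM}$. It changes by at most two when one input changes. By McDiarmid's inequality, $\sum_l|q_l-q_{l-1}|\le3M$ except with probability $e^{-M/2}$. There are at most $2^M\binom{4M}M\le2^b$ such integer sequences with $q_0=0$.

For each such sequence, list the feature $z(u)=nu+\sqrt{n/M}\,q_{\lfloor Mu\rfloor}$. Use the batch's own sequence if it is listed, and otherwise the zero sequence, which is the baseline. In the first case,

$$
|z(u_j)-R_j|\le\sqrt{n/M}+\big|G(u_j)-G(\lfloor Mu_j\rfloor/M)\big|,
$$

and the right side has mean square $O(n/M)$. Lemma III.2 gives $\mathbb E\mathcal L=O(1/M+e^{-M/4})=O(1/b)$. ∎

## Appendix C. Proofs for Section III-D

### Proof of Lemma III.5

The null event in the hypothesis is open, so no three points of the support of $(U,Z)$ satisfy it. For support points with $u_1<u_2<u_3$, both $|z_1-z_2|$ and $|z_3-z_2|$ are thus at most $|z_1-z_3|$. So $z_2$ lies between $z_1$ and $z_3$.

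It follows that $Z=f(U)$ almost surely for a monotone $f$ on $(0,1)$. The support contains $(u,f(u))$ at every continuity point $u$.

Let $u$ and $u\pm h$ be continuity points. From the anchor $u$, compare $u\pm h'$ with $u\mp h$, letting $h'\uparrow h$ through continuity points. This gives $f(u+h)-f(u)=f(u)-f(u-h)$. The identity holds for almost all admissible $(u,h)$, so $f''=0$ as a distribution. ∎

### Proof of Theorem III.6

**(a)** Pass to a subsequence on which the mean squared error tends to its lower limit, which we may assume is finite. The laws of $\hat y$ are tight, so we may assume that they converge weakly to some $\nu'$.

In probability, the empirical law of the $B$ predictions converges to $\nu'$, and $\mathcal L_{UR}/n\to0$. Fix one outcome for each $n$ along which both limits hold.

The empirical laws of $(a_j,\hat y_j)_{j\in\mathcal K}$ are tight because $\theta>0$. Let $(U,Z)$ have a subsequential limit law. Then $U$ is uniform and $\nu'\ge\theta\,\mathrm{Law}(Z)$.

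Fix $\eta>0$, and consider a kept triple with

$$
|a_i-a_l|-|a_i-a_j|>\eta,\qquad|\hat y_i-\hat y_j|>|\hat y_i-\hat y_l| .
$$

It has $T_{il}-T_{ij}\ge\eta n-2$ and $P_{il}<P_{ij}$. So one of these two entries has error at least $\eta n/2-1$. The fraction of such triples is therefore $O(\mathcal L_{UR}/(\eta^2n))\to0$.

These conditions define an open set, so it is null in the limit for every $\eta$. By Lemma III.5, $Z$ is uniform on an interval or constant. Lower semicontinuity of $W_2$ gives

$$
\liminf\mathbb E(\hat y-y)^2\ge W_2^2(\nu,\nu')\ge\Delta_\theta .
$$

**(b)** First let $k=0$. The quantile formula for $W_2$ gives

$$
\Delta_1=\min_{\alpha\ge0,\ \beta}\mathbb E\big(y-\alpha F(y)-\beta\big)^2=\mathrm{Var}(y)-12\,\mathrm{Cov}(y,F(y))^2, \tag{8}
$$

and the optimal $\alpha$ is positive. Use this predictor, the features $(\cos F(y),\sin F(y))$, and the sorted ranking. By Theorem III.1, they give $J\to\Delta_1+(\lambda_{UC}+\lambda_{UR})/6$.

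Near-minimizers thus have bounded $\mathbb E\mathcal L_{UR}$, so (a) applies. By Theorem III.1, each of their two expected losses is at least $1/6-o(1)$. Their squared error therefore tends to $\Delta_1$.

Now let $\theta<1$ and $\eta>0$. Take a nearly optimal law in the definition of $\Delta_\theta$, and slightly increase the length and mass of its uniform component. This gives $\nu'\ge\theta'\,\mathrm{Unif}(I)$ with $\theta'>\theta$, $I$ of positive length, and $W_2^2(\nu,\nu')\le\Delta_\theta+\eta$.

Let $\hat y$ be the monotone transport of $y$ to $\nu'$. Use the features $(\cos\omega(\hat y),\sin\omega(\hat y))$, where $\omega:\mathbb R\to(0,1)$ is strictly increasing and affine on $I$.

The rule accepts each sample with probability $\theta'\,\frac{d\,\mathrm{Unif}(I)}{d\nu'}(\hat y)$. Given their number, the accepted predictions are i.i.d. uniform on $I$. For some fixed $\epsilon>0$, there are at least $(1+\epsilon)n$ of them except with exponentially small probability. The discard scheme of Appendix B then makes both expected losses $O(1/n)$.

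Hence $\limsup\,\inf J\le\Delta_\theta+\eta$ for every $\eta$. Together with (a), this proves the claim. ∎

### Proof of Corollary III.7

Suppose that $\nu_m\ge\theta_m\mathrm{Unif}(I_m)$, that $\nu_m\to\nu$ weakly, and that $\theta_m\to\theta>0$. Tightness keeps the intervals bounded. Along a subsequence they converge to some $I$, and $\nu\ge\theta\,\mathrm{Unif}(I)$. So $\theta^*$ is attained when positive, and $\Delta_\theta=0$ exactly when $\theta\le\theta^*$. The formula for $k=0$ follows from (8). ∎

### Proof of Proposition III.8

Condition on $x_1,x_2,x_3$, put $u_j=F(y_j)$, and suppose that $|u_1-u_2|<|u_1-u_3|$. We claim that $|R_1-R_2|<|R_1-R_3|$ is strictly more likely than the reverse strict inequality.

This is clear if $u_2$ and $u_3$ lie on the same side of $u_1$. Otherwise, each rank distance is one plus a cell count of a multinomial with $n-3\ge1$ trials. The two cell probabilities are $p=|u_1-u_2|<q=|u_1-u_3|$. For $m<m'$, the counts $(m,m')$ are $(q/p)^{m'-m}>1$ times as likely as $(m',m)$, which proves the claim.

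A predictor is therefore optimal exactly when it almost surely places $2$ before $3$ in this situation. Nonconstant affine functions of $F(y)$ do so. Conversely, Lemma III.5 shows that any such predictor is affine in $F(y)$, and constants fail because ties are broken at random. ∎
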